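# Locally and globally maximal projective volume in matrices of arbitrary rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio between the globally and locally maximal $r$-projective volume of $m\times n$ submatrices, $m\ge n\ge r$, is estimated for complex matrices of arbitrary rank. When a row and a column may be exchanged together, the $r$-th root of the worst ratio is shown to have order $m\sqrt{n/(r(m-r+1))}$. It is asymptotically equal to this value as $r$ and $n-r$ grow. A bound is also proved for exchanges of $p\le r$ rows and $p$ columns, and its order is sharp when $m\le 2r$. Exchanges of rows within fixed columns are treated as well.

*Keywords:* Maximum volume principle; Projective volume; Dominant submatrices; Cross approximations

## 1 Introduction

This paper concerns the distance between a submatrix that no small exchange can improve and the best submatrix of the same size. The quality of a matrix $Z$ is measured by its $r$-projective volume
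$$\mathcal V_r(Z)=\prod_{i=1}^r\sigma_i(Z),$$
the product of the $r$ largest singular values. If $Z$ has $r$ rows or $r$ columns, this is the usual volume. Large values of $\mathcal V_r$ lead to accurate cross approximations [2, 3], and such submatrices are usually sought by exchanging rows and columns [1, 4].

**Definition 1.** An $m\times n$ submatrix $\hat A$ of $A\in\mathbb C^{M\times N}$ with $\mathcal V_r(\hat A)>0$ is *$(p,q)$-dominant with factor $c\ge1$* if replacing at most $p$ of its rows and, at the same time, at most $q$ of its columns increases $\mathcal V_r$ at most $c$ times. If no factor is mentioned, then $c=1$.

A dominant submatrix in the sense of [1, 4] is one that is both $(1,0)$- and $(0,1)$-dominant. For any $m\times n$ submatrix $B$ of $A$ we put
$$\rho(B)=\big(\mathcal V_r(B)/\mathcal V_r(\hat A)\big)^{1/r}.$$

Osinsky [1, Theorem 1] proved that if $A$ has exactly $r$ columns, then every dominant $m\times r$ submatrix satisfies
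$$\rho(B)^2\le\frac{m+1}{m-r+1}.\tag{1}$$
The numerator can be lowered to $m$ when rows may be repeated, by Madan, Singh, Tantipongpipat and Xie [5], and when $m\le2r-1$, by Osinsky and Kozyrev [6]. Lau and Zhou [7] analyse a polynomial time version of the search. All these results assume rank $r$, whereas the matrices in cross approximation usually have larger rank.

Less is known for larger rank. With fixed columns, the case $m=r$ is analysed by Li and Xie [8], and for $m>r$ row exchanges serve as a heuristic in [9]. Square $(1,1)$-dominant submatrices appear in rank revealing elimination [10]. Anari and Vuong [11] used simultaneous exchanges in square submatrices to find an $r\times r$ minor within $r^{O(r)}$ of the largest one. Relaxations and another approximation algorithm for that problem are given in [12].

We remove the rank assumption from (1), allow all sizes $m,n\ge r$, and let $B$ differ from $\hat A$ in both rows and columns. The results are collected in Table 1, where $1\le p\le r$ and
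$$\alpha_m=\frac m{m-r+1},\qquad \beta_m=\frac m{m-r+p},\qquad \Lambda_p=\sqrt{\frac{mn}{rp}\cdot\frac m{m-r+p}} .$$

*Table 1. Bounds for complex matrices of arbitrary rank, $m\ge n\ge r$.*

| Dominance | Submatrix $B$ | Bound on $\rho(B)$ | Sharpness |
|---|---|---|---|
| $(1,0)$ | in the columns of $\hat A$ | $\sqrt{\alpha_m}+\sqrt{m/r}$ | within a factor $1+\sqrt2$ if $n\ge2r$ |
| $(1,1)$ | arbitrary | $\sqrt{1+1/m}\,\Lambda_1+2\sqrt{\alpha_m\alpha_n}$ | within a constant factor; asymptotically exact as $r,\,n-r\to\infty$ |
| $(p,0)$ | in the columns of $\hat A$ | $19\sqrt{\beta_m m/r}$ | within a constant factor if $m\le2r$ |
| $(p,p)$ | arbitrary | $151\,\Lambda_p$ | within a constant factor if $m\le2r$ |

For rank $r$ the term $\sqrt{m/r}$ in the first line disappears, so (1) is recovered. For $(1,1)$-dominant submatrices the worst value of $\rho$ has order $r$ at size $r\times r$ and equals $(1+o(1))\sqrt{8r}$ at size $2r\times2r$.

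The rest of this section fixes the notation and treats single exchanges. Section 2 deals with several exchanges and the resulting search algorithm. Section 3 contains the examples behind the last column of Table 1.

### 1.1 Notations

We write $\hat A=A_{\mathcal I,\mathcal J}$ and $B=A_{\mathcal I',\mathcal J'}$. The matrices $U\in\mathbb C^{m\times r}$ and $V\in\mathbb C^{n\times r}$ contain the first $r$ left and right singular vectors of $\hat A$, and the diagonal matrix $\Sigma$ contains its first $r$ singular values. Thus $\det\Sigma=\mathcal V_r(\hat A)$. The rows of $U$ and $V$ are indexed by $\mathcal I$ and $\mathcal J$. Put
$$X=A_{:,\mathcal J}V\Sigma^{-1},\qquad Y=\Sigma^{-1}U^*A_{\mathcal I,:},\qquad E=A-X\Sigma Y .$$
Then $X\Sigma Y=A_{:,\mathcal J}\hat A_r^+A_{\mathcal I,:}$ is the cross approximation of [2], and $E$ is its error. We have $X_{\mathcal I,:}=U$ and $Y_{:,\mathcal J}=V^*$, and $E=0$ if $\operatorname{rank}A=r$.

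The rows of $X$ are denoted by $x_i$ and the columns of $Y$ by $y_j$. Passing to $A^*$ interchanges $X$ and $Y^*$, so each statement about rows has a counterpart for columns.

The sum of the squared moduli of all $k\times k$ minors of $Z$ is denoted by $s_k(Z)$. It is the $k$-th elementary symmetric function of the squared singular values, and by the Cauchy–Binet formula
$$s_k(Z)=\sum_{|\mathcal K|=k}\mathcal V_k(Z_{\mathcal K,:})^2 .$$
We set $\mathcal V_0=s_0=1$, and missing singular values count as zeros. Three standard facts are used throughout.

- Both $\mathcal V_k$ and $s_k$ are submultiplicative. Neither increases under multiplication by a contraction, that is, a matrix of 2-norm at most one.
- By the inequality of means, $\mathcal V_k(Z)^2\le(\|Z\|_F^2/k)^k$.
- If a matrix with $k$ rows is split into blocks of $k_1,k_2,\dots$ rows, then its $\mathcal V_k$ is at most the product of the $\mathcal V_{k_i}$ of the blocks (Fischer's inequality). The same holds for columns.

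### 1.2 Properties of extreme submatrices

We begin with the cost of deleting rows. Let
$$\theta_k=\binom{m+k}r\Big/\binom mr=\prod_{i=1}^k\frac{m+i}{m-r+i}.$$

**Lemma 1** (see [2] for $k=1$). *A matrix $Z$ with $m+k$ rows has a submatrix $Z'$ of $m$ rows with $\mathcal V_r(Z)^2\le\theta_k\mathcal V_r(Z')^2$.*

*Proof.* Assume $\mathcal V_r(Z)>0$ and let $Q$ contain the first $r$ right singular vectors of $Z$, so that $\mathcal V_r(Z)^2=s_r(ZQ)$. A uniformly random set of $m$ rows contains $r$ given rows with probability $1/\theta_k$. Hence the mean of $s_r(Z'Q)$ is $\mathcal V_r(Z)^2/\theta_k$. Finally, $s_r(Z'Q)=\mathcal V_r(Z'Q)^2\le\mathcal V_r(Z')^2$. ∎

Consequently, if $\hat A$ is $(p,q)$-dominant with factor $c$, then
$$\mathcal V_r(A_{\mathcal I\cup\mathcal K,\mathcal J_1})\le c\sqrt{\theta_{|\mathcal K|}}\,\det\Sigma\qquad\text{for }|\mathcal K|\le p,\ \ |\mathcal J_1|\le n,\ \ |\mathcal J_1\setminus\mathcal J|\le q.\tag{2}$$
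Also, for every set of rows $\mathcal I_1$,
$$\mathcal V_r(X_{\mathcal I_1,:})\le\mathcal V_r(A_{\mathcal I_1,\mathcal J})/\det\Sigma.\tag{3}$$

The next Lemma is a small refinement of the argument for (1) in [1].

**Lemma 2.** *Let $\hat A$ be $(1,0)$-dominant. Then $\|x_i\|_2^2\le r/(m-r+1)$ for $i\notin\mathcal I$, and $\|X_{\mathcal I',:}\|_F^2\le r\alpha_m$ for every set $\mathcal I'$ of $m$ rows.*

*Proof.* The case $M=m$ is trivial. Let $x$ be the longest row of $X$ outside $\mathcal I$, and $\xi=\|x\|_2^2$. By (3) and the exchange formula [1, Lemma 5], for all $k\in\mathcal I$
$$\det(I-x_k^*x_k+x^*x)=(1+\xi)(1-\|x_k\|_2^2)+|x_kx^*|^2\le1.\tag{4}$$
Since $U^*U=I$, we have $\sum_{\mathcal I}\|x_k\|_2^2=r$ and $\sum_{\mathcal I}|x_kx^*|^2=\xi$. Summing (4) over $\mathcal I$ gives $(1+\xi)(m-r)+\xi\le m$, which is the first claim.

Now let $d=|\mathcal I\setminus\mathcal I'|$ and $s=\|X_{\mathcal I\cap\mathcal I',:}\|_F^2$. The common rows contribute at most $\xi s$ to $\sum_{\mathcal I}|x_kx^*|^2$. Summing (4) over $\mathcal I\setminus\mathcal I'$ therefore gives
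$$(1+\xi)(d-r+s)+\xi(1-s)\le d,$$
that is, $s+d\xi\le r+(r-1)\xi$. The left side is at least $\|X_{\mathcal I',:}\|_F^2$, and the right side is at most $r\alpha_m$. ∎

For larger rank we must account for $E$. The following inequality does so without involving the condition number of $\Sigma$.

**Lemma 3.** *Let $\delta(B)=\|E_{\mathcal I',\mathcal J'}\|_F\,\|\Sigma^{-1}\|_F/r$. Then*
$$\rho(B)\le\frac{\|X_{\mathcal I',:}\|_F\,\|Y_{:,\mathcal J'}\|_F}r+\delta(B).$$

*Proof.* Let $P_1$ and $P_2$ contain the first $r$ left and right singular vectors of $B$. Define the $r\times r$ matrices
$$\tilde X=P_1^*X_{\mathcal I',:},\qquad\tilde Y=Y_{:,\mathcal J'}P_2,\qquad\tilde E=P_1^*E_{\mathcal I',\mathcal J'}P_2.\tag{5}$$
Then $\mathcal V_r(B)=|\det(\tilde X\Sigma\tilde Y+\tilde E)|$. For $s,t>0$ consider
$$W=\begin{bmatrix}s\Sigma^{-1}&-t\tilde Y\\ t^{-1}\tilde X&s^{-1}\tilde E\end{bmatrix}\in\mathbb C^{2r\times2r}.$$
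The Schur complement formula gives $|\det W|=\rho(B)^r$, while $|\det W|\le(\|W\|_F^2/2r)^r$. The infimum of $\|W\|_F^2$ over $s$ and $t$ equals $2\|\tilde X\|_F\|\tilde Y\|_F+2\|\tilde E\|_F\|\Sigma^{-1}\|_F$. This proves the claim, because $P_1$ and $P_2$ are contractions. ∎

It remains to bound $\delta(B)$. As in [2, 3], we border $\hat A$ by one row and one column. Here the error is compared with $\|\Sigma^{-1}\|_F$ rather than with the singular values of $A$.

**Lemma 4.**

1. *If $\hat A$ is $(0,1)$-dominant, then $\|E_{\mathcal I,j}\|_2\|\Sigma^{-1}\|_F\le\sqrt r$ for all $j$. If it is $(1,0)$-dominant, then $\|E_{i,\mathcal J}\|_2\|\Sigma^{-1}\|_F\le\sqrt r$ for all $i$.*
2. *If $\hat A$ is $(1,1)$-dominant, then $\|E_{ij}\Sigma^{-1}+y_jx_i\|_F^2\le r\theta_1$ for all $i\notin\mathcal I$, $j\notin\mathcal J$.*

*Proof.* Fix $j\notin\mathcal J$ and a set of rows $\mathcal I_1$. For $l\in\mathcal J$, let $A^{(l)}$ be the submatrix in the rows $\mathcal I_1$ and the columns $(\mathcal J\setminus\{l\})\cup\{j\}$. Suppose that for some contraction $P$, row $x$ and number $d$
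$$H:=P^*\begin{bmatrix}A_{\mathcal I_1,\mathcal J}V&A_{\mathcal I_1,j}\end{bmatrix}=\begin{bmatrix}I&0\\x&1\end{bmatrix}\begin{bmatrix}\Sigma&0\\0&d\end{bmatrix}\begin{bmatrix}I&y_j\\0&1\end{bmatrix}.$$
We claim that
$$(\det\Sigma)^2\,\|d\Sigma^{-1}+y_jx\|_F^2\le r\max_{l\in\mathcal J}\mathcal V_r(A^{(l)})^2.\tag{6}$$

Multiplying the adjugates of the three factors in reverse order gives
$$\operatorname{adj}H=\det\Sigma\begin{bmatrix}d\Sigma^{-1}+y_jx&-y_j\\-x&1\end{bmatrix}.$$
Let $v_l$ be a nonzero row of $V$. Complete $z=[v_l\ \ 0]^*/\|v_l\|_2$ to a unitary matrix $[Q\ \ z]$ of order $r+1$. The matrix $\operatorname{diag}(V,1)Q$ has orthonormal columns, and its $l$-th row is zero. So $HQ$ is obtained from $A^{(l)}$ through multiplication by contractions.

The last row of $\operatorname{adj}(H[Q\ \ z])$ consists, up to signs, of the $r\times r$ minors of $HQ$. It also equals $z^*\operatorname{adj}H$, up to a factor of modulus one. Hence $\mathcal V_r(HQ)=\|z^*\operatorname{adj}H\|_2$, and
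$$\big\|[v_l\ \ 0]\operatorname{adj}H\big\|_2^2\le\|v_l\|_2^2\,\mathcal V_r(A^{(l)})^2 .$$
This also holds when $v_l=0$. Summing over $l$ and using $V^*V=I$ proves (6).

For item 2 take $\mathcal I_1=\mathcal I\cup\{i\}$ and $P=\operatorname{diag}(U,1)$. Then $x=x_i$ and $d=E_{ij}$, and the claim follows from (6) and (2).

For item 1 with $j\notin\mathcal J$, we may assume $E_{\mathcal I,j}\ne0$. This vector equals $(I-UU^*)A_{\mathcal I,j}$, so it is orthogonal to $U$. Take $\mathcal I_1=\mathcal I$ and $P=[U\ \ E_{\mathcal I,j}/\|E_{\mathcal I,j}\|_2]$. Then $x=0$ and $d=\|E_{\mathcal I,j}\|_2$, and (6) gives the claim. For $j\in\mathcal J$ it follows from $\|E_{\mathcal I,\mathcal J}\|_2=\sigma_{r+1}(\hat A)$ and $\|\Sigma^{-1}\|_F\le\sqrt r/\sigma_r(\hat A)$. The statement for rows follows by passing to $A^*$. ∎

We can now extend (1) to all matrices.

**Theorem 1.** *Let $A\in\mathbb C^{M\times N}$ have any rank, and let $\hat A$ and $B$ be its $m\times n$ submatrices, $m,n\ge r$.*

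1. *If $\hat A$ is $(1,0)$-dominant and $B$ lies in the same columns, then*
$$\rho(B)\le\sqrt{\alpha_m}+\delta(B)\le\sqrt{\frac m{m-r+1}}+\sqrt{\frac mr}.$$
2. *If $\hat A$ is both $(1,0)$- and $(0,1)$-dominant, then $\rho(B)\le\sqrt{\alpha_m\alpha_n}+\delta(B)$.*
3. *If $\hat A$ is $(1,1)$-dominant, then*
$$\rho(B)\le\sqrt{\frac{mn}r\cdot\frac{m+1}{m-r+1}}+2\sqrt{\alpha_m\alpha_n}=\Lambda_1\left(\sqrt{1+\frac1m}+2\sqrt{\frac r{m(n-r+1)}}\right).\tag{7}$$

*If $\operatorname{rank}A=r$, then $\delta(B)=0$ in items 1 and 2.*

*Proof.* By Lemma 2, $\|X_{\mathcal I',:}\|_F^2\le r\alpha_m$. In item 1 we have $\|Y_{:,\mathcal J}\|_F^2=r$, and item 1 of Lemma 4 gives $\delta(B)\le\sqrt{mr}/r$. In item 2 the column version of Lemma 2 gives $\|Y_{:,\mathcal J'}\|_F^2\le r\alpha_n$. Both items now follow from Lemma 3.

In item 3, let $i\notin\mathcal I$ and $j\notin\mathcal J$. Lemmas 4 and 2 give
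$$|E_{ij}|\,\|\Sigma^{-1}\|_F\le\sqrt{r\theta_1}+\|x_i\|_2\|y_j\|_2\le\sqrt{r\theta_1}+\frac r{\sqrt{(m-r+1)(n-r+1)}}.$$
For all other entries the left side is at most $\sqrt r$, by item 1 of Lemma 4. Hence $\delta(B)\le\sqrt{mn\theta_1/r}+\sqrt{\alpha_m\alpha_n}$, and item 2 yields (7). ∎

## 2 Algorithms with several exchanges

A search that replaces up to $p$ rows and $p$ columns at once stops at a $(p,p)$-dominant submatrix. We first estimate the quality of such submatrices and then give the algorithm. Throughout, $1\le p\le r\le\min(m,n)$.

### 2.1 How much several exchanges give

Minors now take the place of single entries. If $\hat A$ is $(p,0)$-dominant with factor $c$, then
$$\mathcal V_k(X_{\mathcal K,:})^2\le c^2\theta_k\qquad\text{for }|\mathcal K|=k\le p.\tag{8}$$
Indeed, the rows of $X$ in $\mathcal I$ have norm at most one, so by Fischer's inequality we may assume $\mathcal K\cap\mathcal I=\emptyset$. Then the left side is at most $\det(I+X_{\mathcal K,:}X_{\mathcal K,:}^*)=\mathcal V_r(X_{\mathcal I\cup\mathcal K,:})^2$, and (3) and (2) apply.

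**Lemma 5.** *If $\hat A$ is $(p,p)$-dominant with factor $c$, then for all sets $\mathcal K$ of rows and $\mathcal L$ of columns with $|\mathcal K|=|\mathcal L|=k\le p$*
$$|\det E_{\mathcal K,\mathcal L}|^2\,s_k(\Sigma^{-1})\le c^4\,8^k\,\theta_k\binom rk .$$

*Proof.* Extend $U$ and $V$ by zero rows to $\bar U\in\mathbb C^{M\times r}$ and $\bar V\in\mathbb C^{N\times r}$. Then $\bar U^*A=\Sigma Y$, $Y\bar V=I$ and $E\bar V=0$.

Fix $\mathcal D\subset\mathcal J$ with $|\mathcal D|=k$ and $\operatorname{rank}V_{\mathcal D,:}=k$. These are the columns to be deleted. Choose a unitary matrix $[Q_1\ \ Q_2]$ of order $r$ such that the $r-k$ columns of $Q_1$ span the kernel of $V_{\mathcal D,:}$. Let the columns of $P$ be an orthonormal basis of the range of $\Sigma Q_1$. Put
$$F=\begin{bmatrix}P^*\bar U^*\\ I_{\mathcal K,:}-X_{\mathcal K,:}\bar U^*\end{bmatrix}\in\mathbb C^{r\times M},\qquad G=\begin{bmatrix}\bar VQ_1&I_{:,\mathcal L}\end{bmatrix}\in\mathbb C^{N\times r}.$$
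Then
$$FAG=\begin{bmatrix}P^*\Sigma Q_1&*\\0&E_{\mathcal K,\mathcal L}\end{bmatrix}.$$
By Jacobi's identity for complementary minors,
$$|\det P^*\Sigma Q_1|^2=\det(Q_1^*\Sigma^2Q_1)=(\det\Sigma)^2\det(Q_2^*\Sigma^{-2}Q_2).$$
Since $V_{\mathcal D,:}=(V_{\mathcal D,:}Q_2)Q_2^*$, we obtain
$$|\det FAG|=\det\Sigma\cdot|\det E_{\mathcal K,\mathcal L}|\cdot\frac{\mathcal V_k(V_{\mathcal D,:}\Sigma^{-1})}{\mathcal V_k(V_{\mathcal D,:})}.\tag{9}$$

Now we bound this determinant from above. By linearity in the last $k$ rows of $F$, it equals $\sum_{\mathcal K'\subset\mathcal K}\pm\det(F_{\mathcal K'}AG)$, where $F_{\mathcal K'}$ has the row blocks $P^*\bar U^*$, $I_{\mathcal K',:}$ and $X_{\mathcal K\setminus\mathcal K',:}\bar U^*$.

Let $j=|\mathcal K'|$. Fischer's inequality and (8) give $\mathcal V_r(F_{\mathcal K'})\le c\sqrt{\theta_{k-j}}$ and $\mathcal V_r(G)\le1$. The nonzero columns of $F_{\mathcal K'}$ lie in $\mathcal I\cup\mathcal K'$, and the nonzero rows of $G$ lie in $(\mathcal J\setminus\mathcal D)\cup\mathcal L$. So by (2)
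$$|\det(F_{\mathcal K'}AG)|\le c^2\sqrt{\theta_j\theta_{k-j}}\,\det\Sigma .$$
Furthermore,
$$\frac{\theta_j\theta_{k-j}}{\theta_k}\le\prod_{i=1}^j\frac{m-r+k-j+i}{m-r+i}\le\binom kj\le2^k .$$
The sum has $2^k$ terms, so (9) implies
$$|\det E_{\mathcal K,\mathcal L}|^2\,\mathcal V_k(V_{\mathcal D,:}\Sigma^{-1})^2\le c^4\,8^k\,\theta_k\,\mathcal V_k(V_{\mathcal D,:})^2 .$$
If $\operatorname{rank}V_{\mathcal D,:}<k$, both sides vanish. It remains to sum over all $\mathcal D$, as in volume sampling [13], and to use $s_k(V\Sigma^{-1})=s_k(\Sigma^{-1})$ and $s_k(V)=\binom rk$. ∎

**Theorem 2.** *Let $A$ have any rank, let $\hat A$ and $B$ be its $m\times n$ submatrices, and let $1\le p\le r\le\min(m,n)$.*

1. *If $\hat A$ is $(p,0)$-dominant and $B$ lies in the same columns, then $\rho(B)\le19\sqrt{\beta_m m/r}$.*
2. *If $\hat A$ is $(p,p)$-dominant with factor $c$, then $\rho(B)\le151\,c^2\Lambda_p$.*

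*Proof.* We use the matrices (5). Expanding the determinant of a sum into complementary minors and applying the Cauchy–Schwarz inequality gives
$$\mathcal V_r(B)\le\sum_{k=0}^r\sqrt{s_k(\tilde E)\,s_{r-k}(\tilde X\Sigma\tilde Y)} .$$
For $1\le k\le r$ define $a_k,b_k\ge0$ by
$$a_k^k=\sqrt{s_k(\tilde E)\,s_k(\Sigma^{-1})}\Big/\binom rk,\qquad b_k^k=\sqrt{s_k(\tilde X)\,s_k(\tilde Y)}\Big/\binom rk,$$
and let $a_0=b_0=1$. Since $s_{r-k}(\Sigma)=(\det\Sigma)^2s_k(\Sigma^{-1})$, submultiplicativity yields
$$\rho(B)^r\le\sum_{k=0}^r\binom rk^2a_k^k\,b_{r-k}^{r-k}\le4^r\max_k a_k^k\,b_{r-k}^{r-k}.\tag{10}$$
By Maclaurin's inequality, $(s_k(Z)/\binom rk)^{1/k}$ does not increase with $k\ge1$ for any $r\times r$ matrix $Z$. The same then holds for $a_k$ and $b_k$, so it suffices to estimate them for $1\le k\le p$.

For $i\le p$ we have $m+i\le2m$ and $m-r+i\ge(m-r+p)\,i/p$. Together with the usual bounds on factorials and binomial coefficients, this gives
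$$\theta_k\le\Big(2e\beta_m\frac pk\Big)^k,\qquad\binom mk\Big/\binom rk\le\Big(\frac{em}r\Big)^k .$$
Summing (8) over the $k$-element subsets of $\mathcal I'$, we find
$$s_k(\tilde X)\Big/\binom rk\le c^2\Big(2e^2\,\frac mr\,\beta_m\,\frac pk\Big)^k.\tag{11}$$
We will also use $(p/k)^k\le e^{p/e}\le e^{r/e}$.

In item 1 put $\gamma=e\sqrt{2\beta_m m/r}$. The matrix $\tilde Y=V^*P_2$ is a contraction, so (11) gives $b_k\le\gamma\sqrt{p/k}$ for $k\le p$. Hence $b_k^k\le e^{r/(2e)}\gamma^k$ for all $k$. By Theorem 1, $a_k\le a_1\le\delta(B)\le\sqrt{m/r}\le\gamma$ for $k\ge1$. Now (10) gives $\rho(B)\le4e^{1/(2e)}\gamma\le19\sqrt{\beta_m m/r}$.

In item 2, inequality (11) also holds for $\tilde Y$ with $n$ in place of $m$. Moreover, $\beta_n\le r/p$, because $(n-r)(r-p)\ge0$. Thus for $k\le p$
$$b_k^2\le4e^4c^4\Lambda_p^2\,(p/k)^2 .$$
Summing Lemma 5 over the $\binom mk\binom nk$ minors of $E_{\mathcal I',\mathcal J'}$ gives
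$$a_k^2\le c^4\cdot\frac{em}r\cdot\frac{en}k\cdot16e\beta_m\frac pk=16e^3c^4\Lambda_p^2\,(p/k)^2 .$$
Both $4e^4$ and $16e^3$ are less than $18^2$. So $a_k^k$ and $b_k^k$ are at most $e^{r/e}(18c^2\Lambda_p)^k$ for all $k$, and (10) gives $\rho(B)\le72e^{2/e}c^2\Lambda_p\le151c^2\Lambda_p$. ∎

### 2.2 Application to the maximum volume search

For square submatrices $\Lambda_p=r/p$, while for the size $2r\times r$ we have $\Lambda_p\le2\sqrt{r/p}$. It therefore pays to search among rectangular submatrices and delete the extra rows afterwards. For matrices of rank $r$ this device is used in [6].

**Algorithm 1.**
*Input:* an integer matrix $A$ with $\operatorname{rank}A\ge r$, and $1\le p\le r$.
*Output:* an $r\times r$ submatrix of large volume.

1. Find a nonsingular $r\times r$ submatrix. Append $r$ zero rows to $A$ and add them to this submatrix.
2. While some exchange of at most $p$ rows and $p$ columns more than doubles the squared volume, perform it.
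3. Delete $r$ rows one at a time, each time keeping the volume as large as possible.

**Proposition 1.** *The volume of the output of Algorithm 1 is within a factor $(1208\sqrt{r/p})^r$ of the maximum over all $r\times r$ submatrices. The running time is $(MN)^{O(p)}$ times a polynomial in the input length.*

*Proof.* The squared volume is a positive integer not exceeding $\|A\|_F^{2r}$. So there are at most $2r\log_2\|A\|_F$ exchanges, and each requires $(MN)^{O(p)}$ integer determinants.

Step 2 ends at a $(p,p)$-dominant submatrix with factor $\sqrt2$. Every $r\times r$ submatrix lies in a $2r\times r$ submatrix $B$ of no smaller volume, and $\rho(B)\le604\sqrt{r/p}$ by Theorem 2. By Lemma 1, applied to each deletion, step 3 divides the squared volume by at most $\binom{2r}r\le4^r$. The output is nonsingular, so it contains no appended row. ∎

In particular, for every fixed $\varepsilon>0$ the factor $\max(1,\varepsilon\sqrt r)^r$ is reached in polynomial time. One takes $p=\lceil(1208/\varepsilon)^2\rceil$ and uses exhaustive search if $r<p$.

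## 3 Worst case examples

Each subsection below states how accurate one group of estimates is and gives the matrices that show it. Let $\omega_m=\exp(2\pi\sqrt{-1}/m)$, and let $F_m\in\mathbb C^{m\times r}$ have the entries $m^{-1/2}\omega_m^{ks}$, $1\le k\le m$, $0\le s<r$. Its columns are orthonormal, and its rows have squared norm $r/m$.

### 3.1 Fourier columns nearly attain the bounds for row exchanges

The first and third examples are rectangular versions of the classical pairing of a coordinate basis with a Hadamard basis. See [14] for the square case with several exchanges.

**Proposition 2.**

1. *If $r$ divides $m$, item 1 of Theorem 1 is attained with $\delta(B)=0$. If $r$ divides both $m$ and $n$, so is item 2.*
2. *If $n\ge2r$, there are a $(1,0)$-dominant $\hat A$ and $B$ in the same columns with $\rho(B)^2=m/r$.*
3. *For $1\le p\le r\le m$, some matrix with $r$ columns contains a $(p,0)$-dominant $\hat A$ and $B$ with $\rho(B)^2\ge\max(1,\beta_m-1)\ge\beta_m/2$.*

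*Proof.* 1. Let $\xi=r/(m-r+1)$, and let $Z_m$ consist of $F_m$ followed by $m/r$ copies of $\sqrt\xi\,I_r$. By the identity in (4), every exchange multiplies the squared volume of $F_m$ by $(1+\xi)(1-r/m)+\xi/m=1$. The last $m$ rows give $\rho^2=\xi m/r=\alpha_m$. For the second claim take $A=Z_mZ_n^*$. The projective volume of each of its submatrices is the product of the volumes of the corresponding rows of $Z_m$ and $Z_n$.

2. Pad $\operatorname{diag}(F_m,\sqrt{m/r}\,F_m)$ with zero columns to width $n$. Let $\hat A$ be the first $m$ rows and $B$ the last $m$ rows. After any single exchange $\hat A$ remains a contraction, so its projective volume does not exceed one.

3. Put $\lambda=\beta_m-1$, and let $A$ consist of $\hat A=F_m$ followed by $\sqrt\lambda\,I_r$. Remove a block $R$ of $k\le p$ rows of $F_m$ and add $k$ of the other rows. The new Gram matrix is $D-R^*R$, where $D$ is diagonal with $k$ entries equal to $\beta_m$ and the others equal to one. Its determinant is $\beta_m^k\det(I-RD^{-1}R^*)$.

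The matrix $I-RD^{-1}R^*$ is positive semidefinite, and its diagonal entries are at most $1-(r-k)/m\le1/\beta_m$. By Hadamard's inequality the volume does not increase. Any $B$ containing $\sqrt\lambda\,I_r$ has $\rho(B)^2\ge\lambda$, and $B=\hat A$ has $\rho(B)=1$. ∎

Since zero columns may be added in item 3, this gives the sharpness claims in the first and third lines of Table 1.

### 3.2 For one row and one column the leading term is exact

Let $\kappa_r$ be the least number such that some polynomial $\sum_{s<r}w_sz^s$ with all $|w_s|=1$ is bounded in modulus by $\kappa_r\sqrt r$ on the unit circle. The Rudin–Shapiro polynomials give $\kappa_r\le5$ for all $r$ [15]. Kahane's ultraflat polynomials give $\kappa_r\to1$ as $r\to\infty$ [16].

Assume $m\ge n\ge r$, take the optimal $w_s$, and put
$$T=F_m\operatorname{diag}(w_0,\dots,w_{r-1})F_n^* .$$
This matrix has rank $r$, and its nonzero singular values equal one. Its rows have squared norm $r/m$ and its columns have squared norm $r/n$. Its entries are values of the polynomial divided by $\sqrt{mn}$, so
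$$t:=\max_{k,l}|T_{kl}|\le\kappa_r\sqrt{\frac r{mn}}\le\frac{\kappa_r}{\sqrt m}.$$
For $\eta>0$ consider
$$A=\begin{bmatrix}T&0\\0&(\eta/t)\,T\end{bmatrix},\qquad\hat A=T,\qquad B=\frac\eta t\,T,\qquad\rho(B)=\frac\eta t\ge\frac\eta{\kappa_r}\sqrt{\frac{mn}r}.\tag{12}$$

Exchanging $k\le r$ rows and $l\le r$ columns of $\hat A$ produces a matrix $\operatorname{diag}(T',B')$. Here $T'$ is $T$ without $k$ rows and $l$ columns, and $B'$ is a $k\times l$ matrix with entries of modulus at most $\eta$. The new projective volume is
$$\max_{0\le j\le\min(k,l)}\mathcal V_{r-j}(T')\,\mathcal V_j(B').\tag{13}$$
The term $j=0$ never exceeds one. So $\hat A$ is $(1,0)$- and $(0,1)$-dominant for every $\eta$, and $\delta(B)$ cannot be dropped from item 2 of Theorem 1. For diagonal matrices this obstruction is noted in [11].

Denote by $\rho_p(m,n,r)$ the supremum of $\rho(B)$ over all complex matrices, their $(p,p)$-dominant $m\times n$ submatrices, and all $B$.

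**Theorem 3.** *For all $m\ge n\ge r\ge1$,*
$$\Lambda_1/30\le\rho_1(m,n,r)\le(2+\sqrt2)\,\Lambda_1 .$$
*Moreover, $\rho_1(m,n,r)/\Lambda_1\to1$ if $r\to\infty$ and $m(n-r+1)/r\to\infty$. In particular, this holds if $r\to\infty$ and $n-r\to\infty$.*

*Proof.* In (12) take
$$\eta=\frac{\sqrt m}{\sqrt{m-r+1}+\kappa_r}.$$
By (13), $(1,1)$-dominance follows once $\eta\,\mathcal V_{r-1}(T')\le1$ for $k=l=1$. For $r=1$ this holds because $\eta\le1$.

Let $r\ge2$, and let $u$ and $v$ be the deleted rows of $F_m\operatorname{diag}(w_s)$ and $F_n$. Then $uv^*$ is an entry of $T$. The first $r$ squared singular values of $T'$ are the eigenvalues of $(I-u^*u)(I-v^*v)$, and they lie in $[0,1]$.

Choose a two-dimensional subspace containing $u^*$ and $v^*$. On its orthogonal complement this product is the identity. On the subspace itself it has trace $a+b+|uv^*|^2$ and determinant $ab$, where $a=1-r/m\ge b=1-r/n$. Hence $\lambda=\mathcal V_{r-1}(T')^2$ is the larger root of
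$$(\lambda-a)(\lambda-b)=\lambda\,|uv^*|^2 .$$
If $\lambda>a$, then $\lambda-a\le t\sqrt\lambda$. So in every case $\sqrt\lambda\le\sqrt a+t\le1/\eta$, as required.

Now (12) gives
$$\rho_1(m,n,r)\ge\frac{\Lambda_1}{\kappa_r\big(1+\kappa_r/\sqrt{m-r+1}\big)}\ge\frac{\Lambda_1}{30}.\tag{14}$$
The upper bound follows from (7).

Since $n\le m$, the conditions $r\to\infty$ and $m(n-r+1)/r\to\infty$ force $m-r\to\infty$. The factor at $\Lambda_1$ then tends to one both in (7) and in the middle term of (14). ∎

### 3.3 For several exchanges and $m\le2r$ the order is exact

**Theorem 4.** *If $1\le p\le r\le n\le m\le2r$, then $\Lambda_p/62\le\rho_p(m,n,r)\le151\,\Lambda_p$.*

*Proof.* The upper bound is Theorem 2. For the lower bound put $\varepsilon=25(m-r+p)/m$ and $\eta^2=1/(6p\varepsilon)$ in (12). Then $\rho(B)\ge\Lambda_p/(5\sqrt{150})\ge\Lambda_p/62$.

It remains to show that the terms of (13) with $j\ge1$ are at most one when $k,l\le p$. Let $h=\max(k,l)\ge j$. Since $\|B'\|_F^2\le ph\eta^2$,
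$$\mathcal V_j(B')^2\le\Big(\frac h{6\varepsilon j}\Big)^j.\tag{15}$$
In both cases below we use the inequality $x\le e^{x-1}$.

First let $\varepsilon>1/e$. Then (15) is at most $(h/2j)^j\le e^{h/2-j}$. Every row and column of $T$ has squared norm at least $1/2$, so $\|T'\|_F^2\le r-h/2$. Therefore
$$\mathcal V_{r-j}(T')^2\le\exp\big(\|T'\|_F^2-(r-j)\big)\le e^{j-h/2},$$
and the product is at most one.

Now let $\varepsilon\le1/e$. Then $k+l\le2p\le r$. By interlacing, the first $r-k-l$ singular values of $T'$ equal one. Also,
$$\|T'\|_F^2\le r-\frac{kr}m-\frac{lr}n+klt^2\le r-k-l+h\,\frac{2(m-r)+25p}m\le r-k-l+h\varepsilon .$$
So the next $k+l-j\ge h$ squared singular values have sum at most $h\varepsilon$, and the inequality of means gives
$$\mathcal V_{r-j}(T')^2\le\varepsilon^h\le\varepsilon^je^{j-h}.$$
By (15), $\mathcal V_j(B')^2\le\varepsilon^{-j}e^{h-j}$, so the product is again at most one. ∎

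## 4 Conclusion

A locally maximal projective volume controls the global maximum in matrices of any rank, with bounds independent of $M$ and $N$. Within fixed columns, row exchanges are enough. In the whole matrix one needs either a small cross approximation error or simultaneous exchanges of rows and columns.

For simultaneous single exchanges, the order of the worst value of $\rho$ is determined for all sizes, and its leading constant is determined when $r$ and $n-r$ are large. For $p\le r\le n\le m\le2r$ the order is $r/\sqrt{p(m-r+p)}$, which shows how extra rows and larger exchanges combine.

Some questions remain open. We have not found the exact constant in item 1 of Theorem 1 for a fixed ratio $m/r>1$ and rank above $r$, nor in (7) when $m(n-r+1)/r$ stays bounded. For large $p$ and $m\gg r$ we have no matching lower bound. The constants in Section 2 were not optimized.
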